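# The Price of Not Evaluating: Lower Bounds on the CMI of Improper Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

The evaluated conditional mutual information (e-CMI) is known to certify the optimal rate $d/n$ for realizable learning of classes of VC dimension $d$. Whether the ordinary CMI can do the same for a suitable improper learner is the surviving form of a conjecture of Steinke and Zakynthinou. We prove that it cannot, unless the learner is exponentially improper. Specifically, we construct a class of VC dimension at most $d$ with the following property. If a learner has training loss $O(1/n)$ and its outputs lie in a class of VC dimension at most $2^d/(3(d+2)^2)$, then its worst-case CMI tends to infinity with $n$. This covers every aggregate of a subexponential number of hypotheses, although a vote of three is already statistically optimal. For multiclass classification, we settle the question with no restriction on the learner: at DS dimension $d$, the optimal CMI is $\Theta(d\log(n/d))$, whereas the samplewise e-CMI is $O(d)$. Both lower bounds follow from attacks that identify training examples, and both also hold for the samplewise CMI and the samplewise mutual information.

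## 1 Introduction

Information-theoretic generalization bounds control the population loss of a learner through the information that its output carries about its training data [1, 2]. The mutual information is too large for this purpose even for thresholds [3]. The conditional mutual information (CMI) of Steinke and Zakynthinou [4] measures only what the output reveals about which half of a supersample was used for training. Its evaluated version, the e-CMI, further replaces the output by the losses that it incurs. Hellström and Durisi [5], building on [6], derived a family of bounds in terms of the samplewise e-CMI. They showed that these bounds recover the classical rates of multiclass classification up to a logarithmic factor, and put forward the e-CMI as a unifying framework.

A unifying framework should recover the optimal rates. The standard test is realizable learning of a class of VC dimension $d$, where the optimal rate $d/n$ corresponds to $O(d)$ nats of information. Some empirical risk minimizer has CMI $O(d\log n)$ [4], and it was conjectured in [7] that $O(d)$ is attainable. Haghifam et al. [8] refuted this for proper learners. As they point out, their obstruction is statistical: proper learners cannot attain the rate $d/n$ in the first place, and the same argument applies to the e-CMI. A small amount of improperness removes this obstruction, since the majority vote of three empirical risk minimizers is optimal [9]. Recently, Hanneke and Wang [10] showed that a randomized majority of five optimal base learners has e-CMI $O(d)$, and they left the question open for the CMI.

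It is therefore natural to ask whether evaluation is essential, or whether a careful choice of the improper learner makes it unnecessary. The CMI is known to fail in stochastic convex optimization [11]. For classification, stable compression schemes of size $k$ have CMI $O(k)$ [8], and such schemes can require $k=\Omega(d^2)$ [12]. This excludes one way of proving the conjecture, but gives no lower bound on the CMI.

**Contributions.** Starting from an inequality that converts a tracing attack into an information lower bound (Lemma 1), we establish the following results.

1. For binary classification, the conjecture is false for all learners whose outputs lie in a class of VC dimension up to $2^d/(3(d+2)^2)$. For these learners, no bound that depends only on $d$ is possible (Theorem 1).
2. For multiclass classification with Daniely–Shalev-Shwartz (DS) dimension $d$, there is a class on which every learner with population loss $\varepsilon$ reveals at least $d\log(1/(2\varepsilon))$ nats, however large the sample is (Theorem 2).
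3. The multiclass bound is tight up to a constant factor (Theorem 3).

In both settings, the bounds of [5] attain the optimal rate (Section 4). We do not resolve the binary conjecture for learners with completely unrestricted outputs.

### Preliminaries and Notation

Logarithms are natural, $[m]=\{1,\dots,m\}$, and $\mathrm{TV}$ denotes the total variation distance. The instance space $\mathcal X$ and the label space $\mathcal Y$ are countable, $\mathcal Z=\mathcal X\times\mathcal Y$, and $\ell$ is the $0/1$ loss. A distribution $\mathcal D$ is *realizable* by a class $\mathcal H$ if some member of $\mathcal H$ has zero loss under $\mathcal D$. All suprema over $\mathcal D$ range over realizable distributions.

A *pseudo-cube* is a finite nonempty subset of $\mathcal Y^m$ in which every element has, for every $i\in[m]$, a neighbor that differs from it exactly in coordinate $i$. The DS dimension of $\mathcal H$ is the largest $m$ for which the restriction of $\mathcal H$ to some $m$ points contains a pseudo-cube [13]. For binary classes, it equals the VC dimension. We say that a binary class has *piecewise VC dimension* at most $\Delta$ if it is a finite union of classes of VC dimension at most $\Delta$. The number of pieces is arbitrary.

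**CMI setting.** The supersample $\tilde Z\in\mathcal Z^{n\times2}$ has independent entries with law $\mathcal D$, and $\tilde Z_i$ denotes its $i$th row. The vector $S$ is uniform on $\{0,1\}^n$ and selects the training set $\tilde Z_S=(\tilde Z_{i,S_i})_{i\le n}$. The learner outputs the predictor $W=\mathcal A(\tilde Z_S,R)$, where $R$ is its internal randomness, and $\tilde Z$, $S$ and $R$ are independent. We write $L_{\mathcal D}$ and $\hat L$ for the average population loss and the average training loss.

The CMI is $I(W;S\mid\tilde Z)$. We state our lower bounds for the individually conditioned quantity of [14, 15],
$$\iota=\sum_{i=1}^n I(W;S_i\mid \tilde Z_i).$$
By independence and the chain rule,
$$\iota\le\sum_{i=1}^n I(W;S_i\mid\tilde Z)\le I(W;S\mid\tilde Z)\le I(W;\tilde Z_S),\qquad \iota\le\sum_{i=1}^n I(W;\tilde Z_{i,S_i}).\tag{1}$$
Thus, a lower bound on $\iota$ applies to every measure in (1). By data processing, it also applies when $W$ is a parameter that determines the predictor.

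The linear generalization bound of [4, 5] takes the form
$$nL_{\mathcal D}\le 2n\hat L+3\iota .\tag{2}$$
Hence, this bound certifies the rate $d/n$ precisely when $n\hat L+\iota=O(d)$.

## 2 Lower Bounds for VC Classes

In this section, we present our main result. All proofs are given in Appendix A.

### 2.1 Main Lemma

Consider an attacker who knows $\mathcal D$, observes $W$, and accuses a set $T(W)\subseteq\mathcal Z$ of examples. If this set has small probability but contains many training examples, the information must be large.

**Lemma 1.** *Let $T$ be a measurable map from predictors to subsets of $\mathcal Z$, which may depend on $\mathcal D$. Let*
$$\tau=\mathbb E\big|\{i:\tilde Z_{i,S_i}\in T(W)\}\big|,\qquad \bar\tau=n\,\mathbb E[\mathcal D(T(W))].$$
*Then, for every $\gamma>0$,*
$$\iota\ge\tau\log\frac{2}{1+e^{-2\gamma}}-2\gamma\bar\tau.\tag{3}$$
*In particular, $2\iota\ge\tau-4\bar\tau$.*

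Tracing was previously used to lower-bound the CMI in [11]. The difficulty in our setting is that a constant loss is attainable from $O(d)$ examples. Any further traced examples must therefore be forced by errors of very small probability.

### 2.2 Bounded CMI Requires Exponentially Improper Learners

For $d\ge9$, set
$$\Delta=\left\lfloor\frac{2^d}{3(d+2)^2}\right\rfloor\ge1,\qquad K=4\Delta+1 .$$
An instance is a tuple $x=(e;(a_1,t_1),\dots,(a_r,t_r))$, where $0\le r\le K$, the $a_i$ and $t_i$ are positive integers, and $e\ge0$ is an integer tag. For positive integers $u$ and $\theta$, let
$$h_{u,\theta}(x)=\mathbf 1\{u\le a_i\text{ and }\theta\ge t_i\text{ for some }i\le r\},$$
and let $\mathcal H_d$ be the class of these functions. In other words, a hypothesis is a point in the plane, an instance is a union of at most $K$ quadrants, and the label indicates containment. The hypotheses ignore the tag.

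**Theorem 1 (Unbounded CMI).** *The class $\mathcal H_d$ has VC dimension at most $d$. For every $C$, there is an $n_0=n_0(d,C)$ such that the following holds for all $n\ge n_0$. Let $\mathcal G$ be any class of piecewise VC dimension at most $\Delta$, and let $\mathcal A$ be any randomized learner that maps $n$ examples to a member of $\mathcal G$. Then, there is a finitely supported distribution, realizable by $\mathcal H_d$, for which*
$$n\hat L+\iota\ge C\qquad\text{and}\qquad nL_{\mathcal D}+\iota\ge C.\tag{4}$$

The class $\mathcal G$ may depend on $n$ and need not be related to $\mathcal H_d$. One important special case is the following.

**Corollary 1 (Ensembles).** *Let $1\le k\le2^d/(6(d+2)^4)$. Consider learners for $\mathcal H_d$ that output $f(h_1,\dots,h_k)$, where the hypotheses $h_1,\dots,h_k\in\mathcal H_d$ and the function $f:\{0,1\}^k\to\{0,1\}$ depend arbitrarily on the data. If $\sup_{\mathcal D}\hat L=O(1/n)$ or $\sup_{\mathcal D}L_{\mathcal D}=O(1/n)$, then $\sup_{\mathcal D}I(W;S\mid\tilde Z)\to\infty$.*

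Thus, no choice of base learners, subsampling or tie-breaking gives a constant-size ensemble a bounded CMI on all VC classes while retaining the optimal rate. This holds even if only the aggregated function is released.

Theorem 1 also has a purely statistical consequence.

**Corollary 2 (Fixed preferences).** *Let $\mathcal G\supseteq\mathcal H_d$ be a well-ordered class of VC dimension at most $\Delta$. The learner that returns the first member of $\mathcal G$ consistent with the data satisfies $n\sup_{\mathcal D}L_{\mathcal D}\to\infty$.*

An exponential barrier of a different kind, for embeddings into extremal classes, appears in [16].

### 2.3 From Improper Predictors to Short Lists

The proof of Theorem 1 rests on two lemmas. The first extracts a short list of proper hypotheses from an arbitrary member of $\mathcal G$.

Fix $\Lambda$ and finite nonempty sets of positive integers $B_0<B_1<\dots<B_\Lambda$, which we call *blocks*. Call a nonempty set $A\subseteq[\Lambda]$ *admissible* if it has at most $K$ maximal intervals of consecutive integers. Denote these intervals, in increasing order, by $[s_1,a_1],\dots,[s_r,a_r]$. For a tag $e$, let $\mathcal D_{e,A}$ be the law of the following example:

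- The label $y$ is uniform on $\{0,1\}$.
- Given $y$, the $t_i$ are independent. Each $t_i$ is uniform on $B_{s_i-1}$ if $y=1$, and uniform on $B_{a_i}$ if $y=0$.
- The instance is $(e;(a_1,t_1),\dots,(a_r,t_r))$.

Let $\theta(u)=\max B_{u-1}$. Then,
$$u\in A\quad\Longrightarrow\quad h_{u,\theta(u)}\text{ has zero loss under }\mathcal D_{e,A}.\tag{5}$$
Indeed, if $y=1$, the interval containing $u$ satisfies $u\le a_i$ and $t_i\le\theta(u)$. If $y=0$, then $u\le a_i$ implies $t_i>\theta(u)$. The next lemma is an approximate converse of (5) for improper predictors.

**Lemma 2.** *Let $\mathcal G$ have piecewise VC dimension at most $\Delta$. For all $\Lambda$ and $n_0$, there are blocks $B_0<\dots<B_\Lambda$ and sets $P(g)\subseteq[\Lambda]$, determined by the values of $g$ on a fixed finite set, such that for every $g\in\mathcal G$:*

1. *$|P(g)|\le2\Delta$;*
2. *for every $e\in[n_0]$ and every admissible $A$ disjoint from $P(g)$, the loss of $g$ under $\mathcal D_{e,A}$ is at least $1/4$.*

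The proof is a finite counterpart of the shrinking of indiscernibles in model theory [17]. Stemmer and Tsfadia [18] use a different device, based on watermarks, to impose structure on improper private learners.

The second lemma provides random increasing sequences in which the gap between two unseen neighbors cannot be located. We write $\alpha^{-p}$ for the sequence $\alpha$ with its $p$th entry deleted.

**Lemma 3.** *For all $m\ge2$ and $\beta>0$, there are an integer $b$ and a random sequence $\alpha_1<\dots<\alpha_m$ in $[b]$ such that the laws of $\alpha^{-p}$ and $\alpha^{-(p+1)}$ are within total variation distance $\beta$ for all $p<m$.*

Sequences of this kind were constructed in [19], and related Ramsey arguments underlie the lower bounds for thresholds in [3, 20]. We include a short proof.

To combine the lemmas, we view $[\Lambda]$ as the leaves of a deep tree. At each level, the learner faces two options. It can place a member of its list inside a hidden range, which by Lemma 3 exposes a training example. Otherwise, its whole list is avoided by admissible sets of total probability $4/n$, and by Lemma 2 it incurs a loss of $1/n$. These costs add up over the levels, while the VC dimension does not depend on the depth.

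## 3 Tight Bounds for Multiclass Classification

For multiclass classification, no restriction on the outputs is needed.

**Theorem 2 (Multiclass lower bound).** *For every $d\ge1$, there is a class of DS dimension at most $d$ with the following property. For every $n$ and every learner, with $\varepsilon=\sup_{\mathcal D}L_{\mathcal D}$,*
$$\sup_{\mathcal D}\iota\ge d\log\frac1{2\varepsilon}.\tag{6}$$
*Consequently,*
$$\sup_{\mathcal D}\,(n\hat L+\iota)\ge\frac d2\log\frac n{6d}.\tag{7}$$

In the construction, the examples are the vertices of $d$ tournaments, and each example holds keys that decrypt the labels of its out-neighbors. Of any two examples in a tournament, one determines the label of the other, which keeps the dimension small. However, $t$ vertices of a random tournament leave a fraction of about $2^{-t}$ of the vertices undominated, as in Erdős's argument [21]. We identify the keys that a predictor uses through a hybrid argument, as is standard in traitor tracing [22] and in its applications to privacy [23].

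Following [24], each concept outputs a label of its own outside its support. If these labels are read as "undefined", the theorem also holds for partial binary classes of VC dimension at most $d$.

**Theorem 3 (Matching upper bound).** *There is a universal constant $c$ such that the following holds for every class of DS dimension at most $d$, where $d\ge1$, uniformly over realizable distributions.*

1. *For $n\ge2d$, some learner has $\hat L=0$ and $I(W;S\mid\tilde Z)\le cd\log(n/d)$.*
2. *For $\varepsilon\le1/2$ and $n\ge cd\log(1/\varepsilon)/\varepsilon$, some learner has $L_{\mathcal D}\le\varepsilon$ and $I(W;S\mid\tilde Z)\le cd\log(1/\varepsilon)$.*

This direction combines known ideas. Boosting by resampling is a stable randomized compression scheme [25], and stability controls the CMI [8]. The base learner comes from Pabbaraju's bound on the density of one-inclusion hypergraphs [26], together with [13]. These results give a universal constant $c_0$ such that every class of DS dimension at most $d$ has a learner that, from $m$ examples, attains
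$$\sup_{\mathcal D}L_{\mathcal D}\le c_0d/m.\tag{8}$$

## 4 Comparing the Bounds

We now compare these results with the bounds of [5], which involve the samplewise e-CMI
$$\iota_{\mathrm e}=\sum_{i=1}^nI(\ell(W,\tilde Z_i);S_i\mid\tilde Z).$$
The linear bound in [5] gives $nL_{\mathcal D}=O(n\hat L+\iota_{\mathrm e})$. It has the following elementary converse; see [27] for related identities for interpolating learners.

**Proposition 1.** *Every learner satisfies $\iota_{\mathrm e}\le2\log(2)\,n(L_{\mathcal D}+\hat L)$.*

Consider the majority vote of three runs of an empirical risk minimizer on disjoint thirds of the data. It satisfies $L_{\mathcal D}=O(d/n)$ [9]. If $p(x)$ is the probability that one run errs on $x$, then $\hat L=\mathbb E[p^2]\le\mathbb E[3p^2-2p^3]=L_{\mathcal D}$. Hence, $n\hat L+\iota_{\mathrm e}=O(d)$. The same conclusion holds for the multiclass learner in (8), once its predictions are corrected on the training set.

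The table summarizes the best value of $n\hat L$ plus the information term, in the worst case over classes and distributions, for large $d$ and $n\ge12d$.

| Setting | Samplewise e-CMI | CMI or samplewise CMI |
|---|---|---|
| VC dimension $d$, outputs of VC dimension at most $\Delta$ | $O(d)$ | tends to $\infty$ with $n$ |
| DS dimension $d$, arbitrary outputs | $O(d)$ | $\Theta(d\log(n/d))$ |

In both rows, the optimal rate is attainable with the permitted outputs. Unlike in [8], the failure is therefore due to the information measure.

## 5 Discussion and Limitations

We have shown that evaluation is needed to certify optimal rates in multiclass classification, and also in binary classification unless the learner is exponentially improper.

Two limitations remain. First, the divergence in Theorem 1 is extremely slow, since each level of the construction uses Ramsey's theorem. Second, the binary conjecture remains open for unrestricted outputs. Our argument stops at this point because one instance contains up to $K$ coordinates $t_i$. A predictor built from a few examples may therefore correspond to a list longer than Lemma 2 allows. Theorem 1 shows that a proof of the conjecture must use outputs of exponential VC dimension. The compression scheme of [28], which describes a vote over exponentially many hypotheses with $\tilde O(d^2)$ examples, is a natural starting point.

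## References

[1] D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.

[2] A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS, 2017.

[3] R. Livni and S. Moran. A limitation of the PAC-Bayes framework. NeurIPS, 2020.

[4] T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. COLT, 2020.

[5] F. Hellström and G. Durisi. A new family of generalization bounds using samplewise evaluated CMI. NeurIPS, 2022.

[6] H. Harutyunyan, M. Raginsky, G. Ver Steeg, and A. Galstyan. Information-theoretic generalization bounds for black-box learning algorithms. NeurIPS, 2021.

[7] T. Steinke and L. Zakynthinou. Open problem: Information complexity of VC learning. COLT, 2020.

[8] M. Haghifam, G. K. Dziugaite, S. Moran, and D. M. Roy. Towards a unified information-theoretic framework for generalization. NeurIPS, 2021.

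[9] I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen, and N. Zhivotovskiy. Majority-of-three: The simplest optimal learner? COLT, 2024.

[10] S. Hanneke and J. Wang. The optimal information complexity of VC learning. arXiv:2610.10600, 2026.

[11] I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni, and D. M. Roy. Information complexity of stochastic convex optimization. ICML, 2024.

[12] S. Hanneke and A. Shaeiri. Refuting the RTD, NCTD, and stable sample compression conjectures. arXiv:2612.23478, 2026.

[13] A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. COLT, 2014.

[14] B. Rodríguez-Gálvez, G. Bassi, R. Thobaben, and M. Skoglund. On random subset generalization error bounds and the stochastic gradient Langevin dynamics algorithm. ITW, 2020.

[15] R. Zhou, C. Tian, and T. Liu. Individually conditional individual mutual information bound on generalization error. IEEE Trans. Inf. Theory, 2022.

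[16] Z. Chase, B. Chornomaz, S. Hanneke, S. Moran, and A. Yehudayoff. Dual VC dimension obstructs sample compression by embeddings. COLT, 2024.

[17] J. Baldwin and M. Benedikt. Stability theory, permutations of indiscernibles, and embedded finite models. Trans. Amer. Math. Soc., 2000.

[18] U. Stemmer and E. Tsfadia. Refuting the log-star conjecture for private learning. arXiv:2611.39890, 2026.

[19] S. K. Jakobsen, T. B. Sørensen, and V. Conitzer. Timeability of extensive-form games. ITCS, 2016.

[20] N. Alon, R. Livni, M. Malliaris, and S. Moran. Private PAC learning implies finite Littlestone dimension. STOC, 2019.

[21] P. Erdős. On a problem in graph theory. Math. Gazette, 1963.

[22] B. Chor, A. Fiat, and M. Naor. Tracing traitors. CRYPTO, 1994.

[23] C. Dwork, M. Naor, O. Reingold, G. Rothblum, and S. Vadhan. On the complexity of differentially private data release. STOC, 2009.

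[24] C. Pabbaraju. Multiclass learnability does not imply sample compression. ALT, 2024.

[25] A. da Cunha, K. G. Larsen, and M. Ritzert. Boosting, voting classifiers and randomized sample compression schemes. ALT, 2025.

[26] C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

[27] Z. Wang and Y. Mao. Tighter information-theoretic generalization bounds from supersamples. ICML, 2023.

[28] Y. Cai, V. Gupta, Y. Jiang, C. Liaw, A. Mehta, S. Moran, G. Velegkas, D. Wang, and M. K. Warmuth. Near-quadratic sample compression for all VC classes. arXiv:2611.25011, 2026.

[29] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. J. ACM, 1989.

[30] J. Lin. Divergence measures based on the Shannon entropy. IEEE Trans. Inf. Theory, 1991.

## A Deferred Proofs

We prove the results of Sections 2, 3 and 4 in turn. We will use the following standard bound twice. Let $W^{(i)}$ be the output obtained by flipping $S_i$, with everything else fixed. Since the $S_i$ are independent,
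$$I(W;S\mid\tilde Z)\le\sum_{i=1}^nI(W;S_i\mid\tilde Z,R,S_{-i})\le\log(2)\sum_{i=1}^n\mathbb P\big(W\ne W^{(i)}\big).\tag{9}$$

### A.1 Proofs for Section 2

**Proof of Lemma 1 and of (2).** By the Donsker–Varadhan formula, $\mathbb E[f(\tilde Z_i,W,S_i)]\le I(W;S_i\mid\tilde Z_i)$ for every bounded $f$ that satisfies
$$\tfrac12\big(e^{f(\cdot,\cdot,0)}+e^{f(\cdot,\cdot,1)}\big)\le1.\tag{10}$$
Let $\phi=\mathbf 1\{\tilde Z_{i,S_i}\in T(W)\}-\mathbf 1\{\tilde Z_{i,1-S_i}\in T(W)\}$ and $f=\gamma\phi-\log\cosh(\gamma\phi)$. For fixed $W$, flipping $S_i$ changes the sign of $\phi$, so (10) holds.

Let $\kappa=\log(2/(1+e^{-2\gamma}))\in[0,\gamma]$. The values of $f$ for $\phi=1,0,-1$ are $\kappa$, $0$ and $\kappa-2\gamma$. Therefore,
$$f\ge\kappa\mathbf 1\{\tilde Z_{i,S_i}\in T(W)\}-2\gamma\mathbf 1\{\tilde Z_{i,1-S_i}\in T(W)\}.$$
Since $\tilde Z_{i,1-S_i}$ is independent of $W$, taking expectations and summing over $i$ gives (3). For $\gamma=1$, we have $\kappa>1/2$, which gives the last claim.

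For (2), take $f=(\ell(W,\tilde Z_{i,1-S_i})-2\ell(W,\tilde Z_{i,S_i}))/3$. Condition (10) holds because $e^{1/3}+e^{-2/3}<2$. ∎

**Proof of Lemma 2.** Write $\mathcal G$ as a finite union of pieces of VC dimension at most $\Delta$, and set $\eta=1/(2\Lambda)$.

*Choice of the blocks.* For a finite set $E$ of positive integers, let $\mathcal X(E)$ be the finite set of instances with tag in $[n_0]$, all $a_i\in[\Lambda]$, and all $t_i\in E$. If $|E|=|E'|$, the increasing bijection from $E$ to $E'$ identifies $\mathcal X(E)$ with $\mathcal X(E')$. Using this identification, color $E$ by the list of the restrictions of the pieces to $\mathcal X(E)$.

For each value of $|E|$, there are finitely many colors. By Ramsey's theorem, there is an infinite set $\Omega$ such that, for each $m\le K(\Delta+1)$, all $m$-element subsets of $\Omega$ have the same color. Let $B_0,\dots,B_\Lambda$ be consecutive runs of $w$ elements of $\Omega$, where $w>2K(\Delta+1)^2/\eta$.

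*Definition of $P(g)$.* For $e\in[n_0]$, $r\le K$, $a\in[\Lambda]^r$ and $p\in\{0,\dots,\Lambda\}^r$, let
$$\bar g(e,a,p)=\mathbb E\big[g(e;(a_1,t_1),\dots,(a_r,t_r))\big],$$
where the $t_i$ are independent and uniform on $B_{p_i}$. We put $u\in[\Lambda]$ in $P(g)$ if there are $e,a,p$ and an index $i$ such that

- $p_i=u-1$;
- $p_{i'}\notin\{u-1,u\}$ for all $i'\ne i$;
- increasing $p_i$ to $u$ changes $\bar g(e,a,p)$ by at least $\eta$ in absolute value.

*Proof of the second claim.* Let $A$ have maximal intervals $[s_i,a_i]$. By maximality, the ranges $[s_i-1,a_i]$ are pairwise disjoint. Move from $p^+=(s_i-1)_i$ to $p^-=(a_i)_i$ by increasing one coordinate by one at a time. There is one step from $u-1$ to $u$ for each $u\in A$, and during this step no other coordinate lies in $\{u-1,u\}$.

If $A\cap P(g)=\emptyset$, each step changes $\bar g$ by less than $\eta$, so the total change is less than $1/2$. The loss of $g$ under $\mathcal D_{e,A}$ is then
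$$\tfrac12\big(1-\bar g(e,a,p^+)+\bar g(e,a,p^-)\big)\ge\tfrac14 .$$

*Proof of the first claim.* Suppose that $|P(g)|>2\Delta$. Choose distinct $u_0,\dots,u_\Delta\in P(g)$ of the same parity. The sets $U_j=B_{u_j-1}\cup B_{u_j}$ are then disjoint.

For each $j$, take a witness $(e,a,p,i)$ for $u_j$. Draw the coordinates $t_{i'}$, $i'\ne i$, uniformly from their blocks, and call them *frozen*. None of them lies in $U_j$. Let $x_j(t)$ be the resulting instance with $t_i=t$. With probability at least $\eta$, the function $t\mapsto g(x_j(t))$ is nonconstant on $U_j$, since otherwise $\bar g$ could not change by $\eta$.

Condition on this event, independently for each $j$. Let $Q_j\subseteq U_j$ be the first pair of consecutive elements of $\Omega$ on which the function differs. Under the conditioning, a frozen coordinate takes any given value with probability at most $1/(\eta w)$. Moreover, $Q_j$ is independent of the frozen coordinates of $x_{j'}$ for $j'\ne j$. Hence, some frozen coordinate lies in some $Q_j$ with probability at most $2K(\Delta+1)^2/(\eta w)<1$. Fix an outcome in which this does not happen.

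For $\sigma\in\{0,1\}^{\Delta+1}$, choose $t_j^\sigma\in Q_j$ with $g(x_j(t^\sigma_j))=\sigma_j$. Let $E_\sigma$ consist of all frozen coordinates and all the $t_j^\sigma$. The pairs $Q_j$ are disjoint, consist of consecutive elements of $\Omega$, and contain no frozen coordinate. Therefore, the increasing bijection from $E_\sigma$ to $E_{\mathbf 0}$ fixes the frozen coordinates and maps $t_j^\sigma$ to $t_j^{\mathbf 0}$.

Since $E_\sigma$ and $E_{\mathbf 0}$ have the same color, the piece that contains $g$ also contains a function $g'$ with $g'(x_j(t_j^{\mathbf 0}))=\sigma_j$ for all $j$. As $\sigma$ is arbitrary, this piece shatters $\Delta+1$ points, which is a contradiction. ∎

**Proof of Lemma 3.** Let $f_1,\dots,f_{m-1}$ range over functions from the increasing $(m-1)$-tuples in $[b]$ to $[0,1]$. By the minimax theorem, the minimum over all laws of $\alpha$ of $\sum_{p<m}\mathrm{TV}(\alpha^{-p},\alpha^{-(p+1)})$ equals
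$$\max_{f_1,\dots,f_{m-1}}\ \min_{\alpha_1<\dots<\alpha_m}\ \sum_{p<m}\big(f_p(\alpha^{-p})-f_p(\alpha^{-(p+1)})\big).$$
Given the $f_p$, color each $(m-1)$-tuple by the vector $(\lfloor mf_p/\beta\rfloor)_{p<m}$. The number of colors is bounded in terms of $m$ and $\beta$ alone. By Ramsey's theorem, if $b$ is large enough in terms of $m$ and $\beta$, there is an $m$-tuple all of whose $(m-1)$-subtuples have the same color. For this tuple, each summand is at most $\beta/m$. ∎

With these lemmas, we can prove the main result.

**Proof of Theorem 1.** Fix $m$ instances. The parameter $u$ matters only through its position among at most $Km$ values $a_i$. For each such position, varying $\theta$ produces at most $m+1$ labelings. Hence, there are at most $(Km+1)(m+1)\le K(m+1)^2$ labelings. For $m=d+1$, this is at most $5\Delta(d+2)^2<2^{d+1}$. Thus, $\mathcal H_d$ has VC dimension at most $d$.

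*Step 1: The tree.* We may assume that $C$ is a positive integer. Set $J=20C$. For $j=1,\dots,J$, we define the following objects recursively.

Let $\mathcal F_j$ be the family of all sets of at most $2\Delta$ strings in $[b_1]\times\dots\times[b_{j-1}]$. For $j=1$, the only such string is the empty one. Let $N_j=64|\mathcal F_j|$, and let $F_{j,1},\dots,F_{j,N_j}$ be a list in which each member of $\mathcal F_j$ occurs 64 times. Apply Lemma 3 with
$$m=2N_j,\qquad\beta_j=\frac1{16\Delta N_j}$$
to obtain $b_j$ and a random sequence $\alpha^j$. The sequences $\alpha^1,\dots,\alpha^J$ are drawn independently.

Let $\Lambda=b_1\cdots b_J$, and identify $[\Lambda]$ with $[b_1]\times\dots\times[b_J]$ in lexicographic order. We refer to a pair $(j,q)$ with $q\in[N_j]$ as a *type*. There are $n_0=\sum_jN_j$ types, and we give them distinct tags in $[n_0]$. All of these objects depend only on $d$ and $C$.

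Now fix $n\ge n_0$, $\mathcal G$ and $\mathcal A$, and take the blocks and the map $P$ from Lemma 2. These do not depend on the values of the $\alpha^j$.

*Step 2: The distribution.* We say that the type $(j,q)$ *owns* the positions $q$ and $2N_j+1-q$ of $\alpha^j$. Define
$$A_{j,q}=\Big\{u\in[\Lambda]:\ (u_1,\dots,u_{j-1})\notin F_{j,q}\ \text{ or }\ \alpha^j_q<u_j\le\alpha^j_{2N_j+1-q}\Big\}.$$
Each string in $F_{j,q}$ removes at most two intervals from $[\Lambda]$. Hence, $A_{j,q}$ has at most $4\Delta+1=K$ maximal intervals. Furthermore, every $A_{j,q}$ contains the leaf $u^*$ with digits $u^*_j=\alpha^j_{N_j+1}$.

Let $\mathcal D$ select each type $(j,q)$ with probability $1/(16n)$ and then draw from $\mathcal D_{e,A_{j,q}}$, where $e$ is the tag of the type. The remaining probability is placed on the instance with $e=0$ and $r=0$, with label $0$. By (5), $\mathcal D$ is realized by $h_{u^*,\theta(u^*)}$.

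The types of the training examples are independent of the sequences $\alpha^j$. Given its type, an example depends on these sequences only through the two entries that the type owns.

*Step 3: A level that is not hit causes loss.* Let $V_j=\{u_j:u\in P(W)\}$, so that $|V_j|\le2\Delta$. We say that level $j$ is *hit* if $V_j$ intersects $(\alpha^j_p,\alpha^j_{p+1}]$ for some $p<2N_j$.

Suppose that level $j$ is not hit. Then every element of $V_j$ lies outside $(\alpha^j_1,\alpha^j_{2N_j}]$. Let $F\in\mathcal F_j$ be the set of length-$(j-1)$ prefixes of the members of $P(W)$. For each of the 64 types with $F_{j,q}=F$, the set $A_{j,q}$ is disjoint from $P(W)$. By Lemma 2, these types contribute at least $64\cdot\frac1{16n}\cdot\frac14=\frac1n$ to the population loss of $W$. Therefore,
$$nL_{\mathcal D}\ge\mathbb E[\text{number of levels that are not hit}].\tag{11}$$

*Step 4: A level that is hit exposes an example.* For each level that is hit, take the smallest $p$ that witnesses this, and accuse the owners of $p$ and $p+1$. Let $T(W)$ consist of all examples that carry the tag of an accused type. At most $2J$ types are accused, so $\bar\tau\le J/8$.

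Call level $j$ *bad* if, for some $p$, the set $V_j$ intersects $(\alpha^j_p,\alpha^j_{p+1}]$ although neither the owner of $p$ nor the owner of $p+1$ occurs in the training set. Each level that is hit and not bad contributes a distinct training example to $T(W)$.

We now bound the probability that level $j$ is bad, including the randomness of the sequences. Fix $p$, and condition on any sequence of training types in which these owners do not occur. Let $\zeta$ denote $\alpha^j$ with entries $p$ and $p+1$ deleted. Under this conditioning, $\alpha^j$ retains its law, and $W$ depends on $\alpha^j$ only through $\zeta$. Define
$$\psi(\zeta,z)=\mathbb E\big[\,|V_j\cap[z]|\ \big|\ \zeta\,\big]\in[0,2\Delta].$$
Then,
$$\mathbb E\big|V_j\cap(\alpha^j_p,\alpha^j_{p+1}]\big|=\mathbb E[\psi(\zeta,\alpha^j_{p+1})]-\mathbb E[\psi(\zeta,\alpha^j_p)]\le2\Delta\beta_j .$$
The inequality follows from Lemma 3, because the two terms evaluate the same function at $(\alpha^j)^{-p}$ and at $(\alpha^j)^{-(p+1)}$. By a union bound over $p$, level $j$ is bad with probability at most $4\Delta N_j\beta_j=1/4$.

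*Step 5: Conclusion.* Combining Step 4 with (11), we find that $nL_{\mathcal D}+\tau\ge3J/4$ on average over the sequences. Fix sequences for which this inequality holds. By Lemma 1,
$$nL_{\mathcal D}+2\iota\ge nL_{\mathcal D}+\tau-4\bar\tau\ge J/4=5C.$$
This gives the second inequality in (4). The first follows since, by (2), the left-hand side is at most $2n\hat L+5\iota$. ∎

**Proof of Corollary 1.** For a fixed $f$, the functions $f(h_1,\dots,h_k)$ induce at most $(em/d)^{kd}$ labelings of $m\ge d$ points, by the Sauer–Shelah lemma. As in [29], their VC dimension is thus at most $2kd\log_2(3k)\le2kd^2\le 2^d/(3(d+2)^2)$. Since there are finitely many choices of $f$, the result follows from Theorem 1 and (1). ∎

**Proof of Corollary 2.** Let $W'$ be the output on the training set with row $i$ removed. If $W'$ is correct on both entries of $\tilde Z_i$, then $W=W^{(i)}=W'$. By (1) and (9), $\iota$ is therefore at most $2n\log 2$ times the average population loss at sample size $n-1$. Since $\hat L=0$, the result follows from Theorem 1. ∎

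### A.2 Proofs for Section 3

**Proof of Theorem 2.** We first construct a class for fixed $n$ and $\delta\in\{1/2,1/3,\dots\}$.

*Step 1: The class.* For large enough $N\ge n^2/\delta$, there is a tournament on $[N]$ with the following property:
$$\text{for all }U\subseteq[N]\text{ with }|U|\le n,\text{ at least }(2^{-|U|}-\delta)N\text{ vertices have no in-neighbor in }U.\tag{12}$$
Indeed, in a uniformly random tournament, the vertices outside $U$ have no in-neighbor in $U$ independently, each with probability $2^{-|U|}$. Hoeffding's inequality and a union bound over at most $(N+1)^n$ sets give (12).

Take $d$ disjoint copies of this tournament, and let $M\ge dN^4/\delta^3$. A *configuration* $\omega$ consists of a table $k_{uv}\in\{\pm1\}^M$ for each arc $u\to v$, together with an index $r_v\in[M]$ and a label $y_v\in\{\pm1\}$ for each vertex $v$. It defines the instances
$$x_v=\Big(v,\ (k_{vw})_{w:\,v\to w},\ r_v,\ \big(y_vk_{uv}(r_v)\big)_{u:\,u\to v}\Big).$$
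The concept $h_\omega$ maps each $x_v$ to $y_v$. It maps every other instance to a private label that no other concept uses. Let $\mathcal D_\omega$ be uniform on the $dN$ examples $(x_v,y_v)$. The final class consists of these concepts for all $n$ and $\delta$, with disjoint instance spaces for different pairs $(n,\delta)$.

Suppose that the class contains a pseudo-cube on $d+1$ points. No private label occurs in it, since a neighbor in another coordinate would have to come from the same concept. Hence, each concept of the pseudo-cube has all $d+1$ points among its instances $x_v$. Two of the points belong to the same tournament, say $x_u$ and $x_v$ with $u\to v$. Together, they contain $k_{uv}$, $r_v$ and $y_vk_{uv}(r_v)$, and thus determine $y_v$. So no element has a neighbor in the coordinate $x_v$, which is a contradiction. The DS dimension is therefore at most $d$.

*Step 2: The attack.* Draw $\omega$ uniformly, and run the learner on $\mathcal D_\omega$. Let $V$ be the set of vertices that occur in the training set. Set $G(x)=W(x)$ if $W(x)\in\{\pm1\}$, and $G(x)=0$ otherwise. For $y\in\{\pm1\}$, the loss on $(x,y)$ is at least $(1-yG(x))/2$.

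Fix a vertex $v$ with in-neighbors $u_1,\dots,u_s$. For $0\le j\le s$, define
$$H_j(v)=\mathbb E_{r,y,c}\big[y\,G(v,(k_{vw})_w,r,c)\big].$$
Here, $r$, $y$ and $c_{j+1},\dots,c_s$ are independent and uniform, while $c_i=yk_{u_iv}(r)$ for $i\le j$. Note that $H_0(v)=0$.

We accuse $u_j$ if $|H_j(v)-H_{j-1}(v)|>\delta/N$. Let $U$ be the set of all vertices accused in this way, as $v$ ranges over all vertices. This set is a function of $W$ and the tables.

The $j$th law of $(r,y,c)$ has density $1+c_jyk_{u_jv}(r)$ with respect to the $(j-1)$th. Therefore,
$$H_j(v)-H_{j-1}(v)=\frac1M\sum_{r=1}^Mk_{u_jv}(r)\,\xi(r),\tag{13}$$
where $\xi(r)\in[-1,1]$ is the conditional mean of $c_jG$ given $r$ under the $(j-1)$th law. The function $\xi$ is determined by $W$ and the tables other than $k_{u_jv}$.

If $u_j\notin V$, the training set does not involve the entries $k_{u_jv}(r)$ with $r\ne r_v$. Given everything else, these entries are independent uniform signs, so the second moment of (13) is at most $1/M$. By Chebyshev's inequality and a union bound over at most $dN^2$ arcs,
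$$\mathbb P(U\subseteq V)\ge1-\delta.\tag{14}$$

*Step 3: Many vertices are accused.* For $v\notin V$, the pair $(r_v,y_v)$ is uniform given $V$, $W$ and the tables. The conditional expected loss on $(x_v,y_v)$ is thus at least $(1-H_s(v))/2$. If $v$ has no in-neighbor in $U$, then $H_s(v)\le\delta$, and this loss is at least $(1-\delta)/2$.

Let $U_1,\dots,U_d$ be the parts of $U\cap V$ in the $d$ tournaments. On the event $U\subseteq V$, it follows from (12) and $|V|\le\delta N$ that the $l$th tournament has at least $(2^{-|U_l|}-2\delta)N$ such vertices. By (14) and Jensen's inequality,
$$\varepsilon\ge\frac{1-\delta}2\Big(\frac1d\sum_{l=1}^d\mathbb E\big[2^{-|U_l|}\big]-3\delta\Big)\ge\frac{1-\delta}2\Big(2^{-\mathbb E|U\cap V|/d}-3\delta\Big).\tag{15}$$

Let $T(W)=\{(x_v,y_v):v\in U\}$ if $|U|\le n$, and $T(W)=\emptyset$ otherwise. Then $\bar\tau\le n^2/(dN)\le\delta$. By (14), the average of $\tau$ over $\omega$ is at least $\mathbb E|U\cap V|-n\delta$. Applying Lemma 1 for each $\omega$, averaging, and using (15), we obtain
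$$\sup_{\mathcal D}\iota\ge\Big(d\log_2\frac1{2\varepsilon/(1-\delta)+3\delta}-n\delta\Big)\log\frac2{1+e^{-2\gamma}}-2\gamma\delta.$$
Letting $\delta\to0$ and then $\gamma\to\infty$ gives (6).

Finally, let $z=\sup_{\mathcal D}(n\hat L+\iota)/d$. By (2), $\varepsilon\le3dz/n$. Hence, (6) implies that $z+\log z\ge\log(n/(6d))$, and (7) follows since $\log z\le z$. ∎

**Proof of Theorem 3.** Let $m=\lceil8c_0d\rceil$. By (8), there is a base learner with average population loss at most $1/8$ from $m$ examples. We run it for $J$ rounds.

In each round, an example that has been misclassified in $s$ earlier rounds has weight $9^{s-J}\in(0,1]$. We draw $m$ training examples independently, with probabilities proportional to these weights, and pass them to the base learner. Each draw uses rejection sampling. It reads its own stream of independent uniform pairs $(i,\rho)\in[n]\times[0,1]$, and *accepts* the first index $i$ for which $\rho$ is at most the weight of the $i$th training example. The streams and the seeds of the base learner form $R$. The output is the plurality vote of the $J$ predictors.

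The weighted empirical distribution is realizable. Hence, in each round, the sum of $9^s$ over the training set grows in conditional expectation by a factor of at most $1+8\cdot\frac18=2$. An example that the vote misclassifies has $s\ge J/2$, that is, $9^s\ge3^J$. Therefore, $\hat L\le(2/3)^J$.

Two runs that differ only in $S_i$ coincide until one of them accepts the index $i$. Thus, $\mathbb P(W\ne W^{(i)})$ is at most twice the probability that $i$ is accepted. At most $mJ$ indices are accepted, so (9) gives
$$I(W;S\mid\tilde Z)\le2\log(2)\,mJ.$$
Choosing $J=\lceil\log_{3/2}(4/\varepsilon)\rceil$ and applying (2) proves the second claim.

For the first claim, we also correct the vote on the training examples that it misclassifies, and we count their indices as accepted. Then $\hat L=0$, and the same argument gives
$$I(W;S\mid\tilde Z)\le2\log(2)\big(mJ+n(2/3)^J\big).$$
The result follows with $J=\lceil\log_{3/2}(n/d)\rceil$. ∎

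### A.3 Proofs for Section 4

**Proof of Proposition 1.** Condition on $\tilde Z$, and let $P_0$ and $P_1$ be the laws of the pair $\lambda_i=\ell(W,\tilde Z_i)$ given $S_i=0$ and $S_i=1$. The mutual information between $\lambda_i$ and $S_i$ is the Jensen–Shannon divergence between $P_0$ and $P_1$, which is at most $\log(2)\,\mathrm{TV}(P_0,P_1)$ [30]. Furthermore,
$$\mathrm{TV}(P_0,P_1)\le P_0\big(\lambda_i\ne(0,0)\big)+P_1\big(\lambda_i\ne(0,0)\big)=2\,\mathbb P\big(\lambda_i\ne(0,0)\mid\tilde Z\big).$$
The result follows by averaging over $\tilde Z$ and noting that $\sum_i\mathbb P(\lambda_i\ne(0,0))\le n(L_{\mathcal D}+\hat L)$. ∎
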